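# All Equilibria of Statistical Games

Claude

*Autonomous unpublished manuscript*

### How much randomization is forced?

## 1 Brief introduction

> *Random number generation is too important to be left to chance.*
> R. R. Coveyou

In the games of Konczer [1], an adversary hides a binary sequence of length $M$ with $K_A$ or $K_B$ ones. A statistician inspects $N$ bits and then guesses, or bets on, the scenario. The main theorems of [1] (Theorems 2.1, 3.2 and 5.1) give an equilibrium in which both players randomize uniformly. For the betting games it is asserted to be the only equilibrium. This is true among symmetric strategies, but false in general (Section 3.2).

The present paper determines **all** equilibria of the betting games. It also extends the solution to any number of scenarios and to general risk-averse utilities (Theorem 3.1). The optimal strategies turn out to be weighted combinatorial designs. To describe the answer for the original games, put

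$$t=\max\{\min(K_A,M-K_A),\ \min(K_B,M-K_B)\}.$$

- For every relative risk aversion $\gamma>0$, the adversary is optimal exactly when she uses the prior of [1] and an $N$-design in each scenario.
- For all but finitely many $\gamma$, the statistician is optimal exactly when she uses the bets of [1] and samples from a $t$-design. The equilibrium is then unique if and only if
$$\min(N,M-N)\le t\le N .$$
- Exceptional values of $\gamma$ exist. At one of them the Fano plane is an optimal sampling plan.

A nontrivial guessing game, in contrast, never has a unique equilibrium.

That uniform randomization is *one* minimax strategy in a symmetric problem is classical [2, 3, 4]. The harmonic analysis used below is also classical [6, 7]. Section 6 compares the results with earlier work, and the proofs are in the appendices.

## 2 Binary decisions

### 2.1 Description of the game

We identify a binary sequence with the set $x\subseteq\{1,\dots,M\}$ of its ones. Write $X_K$ for the family of $K$-element sets, and put $\bar K=\min(K,M-K)$.

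**Definition 2.1 (Fisher game [1]).** Let $K_A<K_B$. Player 2 picks a scenario $\theta\in\{A,B\}$ and a sequence $x\in X_{K_\theta}$. Player 1 picks a sample $S\in X_N$, observes $d=x\cap S$, and wins if she names $\theta$.

All games here are zero-sum. Their Nash equilibria are therefore the pairs of *optimal* strategies, meaning strategies that guarantee the value. Behaviour at observations that no scenario can produce is ignored.

If either $x$ or $S$ is uniform, then $k=|d|$ has the law

$$p_k(\theta)=\binom{K_\theta}{k}\binom{M-K_\theta}{N-k}\Big/\binom MN .$$

Its support is an interval $\mathbb K_\theta$, whose endpoints are nondecreasing in $K_\theta$. On this interval,

$$\frac{p_{k+1}(\theta)}{p_k(\theta)}=\frac{(K_\theta-k)(N-k)}{(k+1)(M-K_\theta-N+k+1)}. \tag{1}$$

Hence $p_k(B)/p_k(A)$ is strictly increasing on $\mathbb K_A\cap\mathbb K_B$. Two scenarios *overlap* if this intersection is nonempty.

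**Trivial cases:** If $N=0$, Player 1 learns nothing, and without overlap she learns everything. We assume throughout that $N\ge1$ and that some pair of scenarios overlaps. This forces $N<M$.

### 2.2 General structure of the mixed strategies

A strategy $\mu$ of Player 2 restricts to a measure $\mu_\theta$ on each $X_{K_\theta}$. The total masses of these measures form its *prior*. We write $\mu_\theta(S,d)$ for the mass of $\{x:x\cap S=d\}$. The distribution $\eta$ of $S$ is the *sampling law* of Player 1.

**Definition 2.2 (Designs).** A distribution on $X_K$ is an *$n$-design* if any $n$ coordinates have the same joint law as under the uniform distribution. A *contrast of order $j$* is a function

$$\chi(x)=\prod_{i=1}^j(x_{a_i}-x_{a'_i})$$

with $2j$ distinct indices. A distribution is *balanced at order $j$* if every such contrast has mean zero.

Being an $n$-design is equivalent to being balanced at orders $1,\dots,n$ (Appendix A).

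**Notation:** Let $\Delta f(k)=f(k+1)-f(k)$. For $f:\mathbb K_\theta\to\mathbb R$ and $1\le j\le\min(\bar N,\bar K_\theta)$, define

$$c_{\theta,j}(f)=\sum_i\binom{N-j}{i}\binom{M-N-j}{K_\theta-j-i}\,\Delta^jf(i). \tag{2}$$

The sum is over the terms with nonzero binomial coefficients. For larger $j$, put $c_{\theta,j}(f)=0$.

### 2.3 Solution of the general case

**The symmetric solution:** Let $\phi^*(k)$ equal $1$, $\nu^*$ or $0$ according as $k<k^*$, $k=k^*$ or $k>k^*$. Choose $k^*$ and $\nu^*\in[0,1)$ so that guessing $A$ with probability $\phi^*(k)$ has the same error probability in both scenarios. Put

$$P^*=\frac{p_{k^*}(B)}{p_{k^*}(A)+p_{k^*}(B)}.$$

By [1, Theorem 2.1], uniform sampling with $\phi^*$ is optimal for Player 1. Choosing $A$ with probability $P^*$, and then a uniform sequence, is optimal for Player 2.

#### 2.3.1 Main theorem on Fisher games

**Theorem 2.1 (Fisher equilibria).** No nontrivial Fisher game has a unique equilibrium. More precisely:

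- Suppose $\nu^*=0$.
  - Player 2 has a nondegenerate interval of optimal priors.
  - Player 1 is optimal if and only if she follows $\phi^*$ and her sampling law is balanced at every order $j$ with $c_{A,j}(\phi^*)\ne0$ or $c_{B,j}(\phi^*)\ne0$.
- Suppose $\nu^*>0$.
  - A strategy $\mu$ is optimal if and only if, for all $S$ and $d$, the difference $\mu_A(S,d)-\mu_B(S,d)$ is $\ge0$, $=0$ or $\le0$ according as $|d|<k^*$, $|d|=k^*$ or $|d|>k^*$.
  - If $0<k^*<N$, this is equivalent to three conditions: $A$ has probability $P^*$, both conditional laws are $(N-1)$-designs, and $\mu_A(S,S)-\mu_B(S,S)$ does not depend on $S$.
  - Every sampling law sufficiently close to uniform belongs to an optimal strategy of Player 1.

The proof is in Appendix B. The interval of priors was already noted in [1, Appendix A].

## 3 Betting on several scenarios

### 3.1 Description of the general game

**Definition 3.1 (Statistical game with $r$ scenarios).** Let $0\le K_1<\dots<K_r\le M$. Player 2 picks $\theta\in\{1,\dots,r\}$ and $x\in X_{K_\theta}$. Player 1 picks $S\in X_N$, observes $x\cap S$, and divides her capital among the scenarios. Her payoff is $u(z)$, where $z$ is the share placed on $\theta$.

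The utility $u:[0,1]\to[-\infty,0]$ is continuous, with $u(1)=0$. On $(0,1]$ it is finite, strictly concave and $C^1$, with $u'>0$ and $u'(0+)=\infty$. We use the convention $0\cdot(-\infty)=0$.

The Statistical and Bayesian games of [1] are the cases $r=2$ with

$$u_\gamma(z)=\frac{z^{1-\gamma}-1}{1-\gamma}\quad(\gamma>0,\ \gamma\neq1),\qquad u_1(z)=\log z.$$

Doubling the winning stake, as in [1], changes these utilities only by a positive affine map.

### 3.2 A small game with many equilibria

Take $N=1$, $K_A=0$, $K_B=2$ and $M=4$. In scenario $B$, let Player 2 toss a fair coin between $1100$ and $0011$. Each bit then has the same law as under the uniform choice among all six sequences, so every action of Player 1 has the same expected payoff as before. This gives a second equilibrium for every $\gamma>0$.

### 3.3 Equilibrium solution of the general game

**Symmetric policies:** A *policy* $b$ assigns a probability vector $b_k=(b_{k,\theta})_\theta$ to each count $k$. Put

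$$R_\theta(b)=\sum_kp_k(\theta)u(b_{k,\theta}),\qquad U(\pi)=\max_b\sum_\theta\pi_\theta R_\theta(b),\qquad v=\min_\pi U(\pi).$$

The minimizing priors form a convex set. Fix one of them, $\pi^*$, whose support contains the supports of all the others. The scenarios in this support are *active*. The connected components of the overlap relation on the active scenarios are *clusters*.

**Splitting ratios:** Let $\mathbb K^*$ be the union of the intervals $\mathbb K_\theta$ over active $\theta$. For $k\in\mathbb K^*$, let $b_k^*$ be the unique maximizer of $\sum_\theta\pi^*_\theta p_k(\theta)u(b_{k,\theta})$. For $u_\gamma$, this means $b^*_{k,\theta}\propto(\pi^*_\theta p_k(\theta))^{1/\gamma}$.

For active $\theta$, put $f_\theta(k)=u(b^*_{k,\theta})$ on $\mathbb K_\theta$, and define

$$J=\{j\ge1:\ c_{\theta,j}(f_\theta)\ne0\text{ for some active }\theta\},\qquad t=\max_\theta\bar K_\theta .$$

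Call the game *irreducible* if all its scenarios are active and form one cluster.

#### 3.3.1 Main theorem on Statistical games

**Theorem 3.1 (All equilibria).** The game has value $v$.

- A strategy of Player 2 is optimal if and only if
  - its prior is a convex combination of the priors $\pi^*(\cdot\mid C)$, where $C$ runs over the clusters, and
  - its conditional law in each scenario of positive probability is an $N$-design.
- A strategy of Player 1 is optimal if and only if
  - it almost surely bets $b_k^*$ at every observation with $k\in\mathbb K^*$ ones,
  - its sampling law is balanced at every order in $J$, and
  - it earns at least $v$ against the sequences of inactive scenarios, if there are any.
- The game is irreducible in each of these cases:
  - (I) $r=2$;
  - (II) $N\le K_1$ and $K_r\le M-N$;
  - (III) $u(0)=-\infty$ and consecutive scenarios overlap.
- In an irreducible game, the optimal strategies of Players 1 and 2 form polytopes of respective dimensions

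$$D_1=\sum_{\substack{1\le j\le\bar N\\ j\notin J}}\left[\binom Mj-\binom M{j-1}\right],\qquad D_2=\sum_\theta\left[\binom M{K_\theta}-\binom M{\min(N,\bar K_\theta)}\right].$$

In particular, an irreducible game has a unique equilibrium if and only if $t\le N$ and $J=\{1,\dots,\bar N\}$.

The proof is in Appendix C.

### 3.4 Interpretation of the results

**Exchangeability:** Clearly an $N$-design can replace the uniform distribution. The substance of the first part is the converse. No adjustment of one scenario can compensate for a detectable asymmetry in another.

**Size of the support:** The smallest support of an $N$-design on $X_K$ has between $\binom M{\min(\lfloor N/2\rfloor,\bar K)}$ and $\binom M{\min(N,\bar K)}$ points. For the upper bound, take a vertex of the polytope of designs, as in [5]. For the lower bound (compare [8]), consider a polynomial of degree at most $N/2$ that vanishes on the support. Its square has uniform mean zero, so it vanishes on all of $X_K$. Thus, for fixed $N$, Player 2 needs only polynomially many sequences.

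**Adaptive sampling:** Suppose Player 1 may choose each index after seeing the previous bits. A procedure with $N$ distinct queries partitions the sequences into events $\{x\cap S=d\}$, of which $\binom Nk$ have $|d|=k$. Against $N$-designs with prior $\pi$, it therefore earns at most $U(\pi)$. So the value and the optimal strategies of Player 2 are unchanged.

## 4 Limiting cases

In most large games, uniform sampling is forced. This holds for every risk aversion, including the Bayesian case $\gamma=1$.

**Theorem 4.1 (Large populations).** Fix $N$, $r$ and $\gamma>0$, and let $u=u_\gamma$. As $M\to\infty$, the following holds for all but $o(M^r)$ tuples $(K_1,\dots,K_r)$:

- Player 1 has exactly one optimal strategy, and it samples uniformly.
- Player 2 has infinitely many optimal strategies.

The proof is in Appendix D.

## 5 Uniqueness through relative risk aversion

### 5.1 Main theorem on isoelastic games

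The coefficients (2) are alternating sums that involve an implicitly defined prior. Nevertheless, apart from finitely many $\gamma$, the set $J$ can be read off from the integer parameters.

**Theorem 5.1 (Isoelastic sampling designs).** Assume (I) or (II), and let $u=u_\gamma$. There is a finite set $E\subset(0,\infty)$, depending on $N$, $M$ and the $K_\theta$, such that for $\gamma\notin E$:

- $J=\{1,\dots,\min(\bar N,t)\}$, so the optimal sampling laws are exactly the $t$-designs on $X_N$.
- $D_1=\binom MN-\binom M{\min(\bar N,t)}$.
- The Nash equilibrium is unique if and only if $\bar N\le t\le N$.

The condition $\bar N\le t\le N$ is necessary for uniqueness at every $\gamma>0$.

The proof is in Appendix E. For $N\le M/2$ the criterion is simply $t=N$.

**Remark.** Let $r=2$, $t\ge\bar N$ and $\nu^*>0$. For every sufficiently small $\gamma>0$, only uniform sampling is optimal. In the Fisher game, all nearby sampling laws are optimal. So the convergence as $\gamma\to0$ in [1, Theorem 5.2] does not extend to the full equilibrium sets.

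### 5.2 Examples

The table gives the dimensions for $\gamma\notin E$.

| $N$ | $K_A$ | $K_B$ | $M$ | $D_1$ | $D_2$ | Unique? |
|---|---|---|---|---|---|---|
| 1 | 0 | 1 | 2 | 0 | 0 | yes |
| 1 | 0 | 2 | 4 | 0 | 2 | no |
| 2 | 0 | 1 | 4 | 2 | 0 | no |
| 3 | 3 | 4 | 7 | 0 | 0 | yes |
| 4 | 5 | 8 | 14 | 0 | 3003 | no |
| 17 | 10 | 16 | 27 | 0 | 0 | yes |

**The Fano plane:** The set $E$ cannot be omitted. In the fourth row,

$$p(A)=(4,18,12,1)/35,\qquad p(B)=(1,12,18,4)/35.$$

The optimal prior is unique, so by symmetry it is $(1/2,1/2)$. Hence $f_B(k)=f_A(3-k)$, and

$$c_{A,3}(f_A)=-c_{B,3}(f_B)=\Delta^3f_A(0).$$

At $\gamma=1$, the shares placed on $A$ are $4/5,\,3/5,\,2/5,\,1/5$. The first and second differences of $f_A$ are negative, and $\Delta^3f_A(0)=\log(27/32)<0$. Thus $J=\{1,2,3\}$, and the equilibrium is unique.

At $\gamma=1/2$, the shares are $16/17,\,9/13,\,4/13,\,1/17$, and

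$$\Delta^3f_A(0)=6\left(13^{-1/2}-17^{-1/2}\right)>0.$$

By continuity, $3\notin J$ for some $\gamma\in(1/2,1)$. At that value every 2-design is an optimal sampling law. One example is the uniform choice among the seven lines $124,\,235,\,346,\,457,\,561,\,672,\,713$.

**Three scenarios:** Hypothesis (III) would not suffice in Theorem 5.1. Take $N=1$, $M=2$, $(K_1,K_2,K_3)=(0,1,2)$ and $\gamma\ge1$. By symmetry $f_2(0)=f_2(1)$, so $J=\emptyset$ although $t=\bar N=1$.

## 6 Scope and history

### 6.1 Scope of this work

Theorem 3.1 is explicit for every irreducible game, and so for every nontrivial finite betting game of [1]. When some scenarios are inactive, it is still explicit for Player 2, but one condition on Player 1 remains a system of inequalities. Theorem 2.1 describes the full optimal set of one player in each of its two cases.

### 6.2 History of the approach

The closest earlier work is [1], which supplies the games and their symmetric solution for two scenarios. Proportional betting goes back to Kelly [10].

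Blackwell and Girshick [2] derived the minimax property of simple random sampling from invariance. Joshi [3] and Kallus [4] give related results for estimation and for experimental design. Wynn [5] studied sampling plans with small support that reproduce the inclusion probabilities of simple random sampling. For unbiased estimation under squared loss, Aronow and Lopatto [11] connect minimaxity with conditions on pairwise inclusion probabilities.

The link between designs and eigenspaces is due to Delsarte [6]. Up to normalization, the numbers (2) are coefficients in Hahn polynomials. Williamson [12] uses these polynomials to study the indistinguishability of symmetric distributions.

The main new ingredients here are the rigidity statement, Lemma A.2, and the nonvanishing argument of Appendix E.

## 7 Future work and extension

Three questions are left open.

- Can $\gamma=1$ be exceptional in a game with two scenarios?
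- Does the number of exceptional values grow without bound as $N$ increases?
- What replaces Lemma A.2 for alphabets with more than two letters?

## Appendix A. Two lemmas on designs

We use the following standard facts [6, 7]. Let $V_j$ be the span of the contrasts of order $j$ on $X_K$, with $V_0$ the constants.

- $V_j=0$ for $j>\bar K$, and $\mathbb R^{X_K}=V_0\oplus\dots\oplus V_{\bar K}$ is an orthogonal decomposition with $\dim V_j=\binom Mj-\binom M{j-1}$.
- The restrictions of polynomials of degree at most $n$ form $V_0\oplus\dots\oplus V_n$.
- The symmetric operator $LF(x)=\sum_{y\in X_K,\ |y\setminus x|=1}(F(y)-F(x))$ acts on $V_j$ as multiplication by $-j(M+1-j)$.

The first two facts show that the $n$-designs are the distributions balanced at orders $1,\dots,n$.

**Lemma A.1 (Equalizing samples).** Let $\eta$ be a sampling law and let $f:\mathbb K_\theta\to\mathbb R$. The function $F(x)=\sum_S\eta(S)f(|x\cap S|)$ has mean $\sum_kp_k(\theta)f(k)$ on $X_{K_\theta}$. It is constant if and only if $\eta$ is balanced at every order $j$ with $c_{\theta,j}(f)\neq0$.

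*Proof.* The formula for the mean holds for each $S$ separately. For a contrast $\chi$ of order $1\le j\le\bar K_\theta$, we claim that

$$\sum_{x\in X_{K_\theta}}\chi(x)f(|x\cap S|)=c_{\theta,j}(f)\,\chi(S). \tag{3}$$

Suppose some pair $\{a_i,a_i'\}$ lies entirely inside or entirely outside $S$. Swapping its elements reverses the sign of the left side, so both sides vanish.

Otherwise we may assume $a_i\in S$ and $a_i'\notin S$ for all $i$. A sequence with $\chi(x)\ne0$ contains exactly one element of each pair. Its other $K_\theta-j$ elements can be chosen in $\binom{N-j}{i}\binom{M-N-j}{K_\theta-j-i}$ ways with $i$ of them in $S$. Summing over the choices within the pairs gives $\sum_l(-1)^{j-l}\binom jlf(i+l)=\Delta^jf(i)$. This proves (3).

Averaging (3) over $\eta$ gives $\langle F,\chi\rangle=c_{\theta,j}(f)\,\mathbb E_\eta\chi$. Finally, $F$ is constant exactly when all these inner products vanish. ∎

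**Notation:** Let $\lambda_\theta$ be the uniform distribution on $X_{K_\theta}$, so that $\lambda_\theta(S,d)=p_{|d|}(\theta)/\binom N{|d|}$. Let $A$ and $B$ be overlapping scenarios with $K_A<K_B$. Signed measures $\rho_A,\rho_B$ on $X_{K_A},X_{K_B}$ *match at* $k\in\mathbb K_A\cap\mathbb K_B$ if

$$\frac{\rho_A(S,d)}{\lambda_A(S,d)}=\frac{\rho_B(S,d)}{\lambda_B(S,d)}\qquad\text{for all }S\in X_N\text{ and }d\subseteq S\text{ with }|d|=k.$$

**Lemma A.2 (Rigidity).**

- (a) If $\rho_A,\rho_B$ match at every $k\in\mathbb K_A\cap\mathbb K_B$, they have equal total mass, and each annihilates all contrasts of orders $1,\dots,N$.
- (b) If they match at one $k$ with $0<k<N$, the same holds for orders $1,\dots,N-1$.

*Proof.* For disjoint index sets $I,Z$, let $[I,Z]$ be the event that $x$ is one on $I$ and zero on $Z$. Its *level* is $(k,l)=(|I|,|Z|)$. A level is *feasible* for $\theta$ if $k\le K_\theta$ and $l\le M-K_\theta$. In that case put

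$$h_\theta(I,Z)=\rho_\theta[I,Z]/\lambda_\theta[I,Z].$$

A level is *common* if it is feasible for both scenarios. It is *matched* if it is common and $h_A=h_B$ throughout it.

**Descent:** If $(k+1,l)$ is feasible for $\theta$, then

$$\sum_{i\notin I\cup Z}\rho_\theta[I\cup\{i\},Z]=(K_\theta-k)\,\rho_\theta[I,Z].$$

The same identity holds for $\lambda_\theta$, with all summands equal. So $h_\theta(I,Z)$ is the arithmetic mean of the values $h_\theta(I\cup\{i\},Z)$. The same argument applies when $Z$ is enlarged.

Consequently, every level coordinatewise below a matched level is matched. Level $(0,0)$ shows that the total masses have a common value $m$.

**Ascent:** Suppose $h_A=h_B=m$ throughout a common level $(k,l)$. Suppose also that each of $(k+1,l)$ and $(k,l+1)$ is either matched or not common. The first of these is feasible for $B$, and the second for $A$. For $[I,Z]$ at level $(k,l)$ and $i\notin I\cup Z$, put

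$$\alpha=h_B(I\cup\{i\},Z),\qquad\alpha'=h_A(I,Z\cup\{i\}),\qquad y_\theta=\frac{K_\theta-k}{M-k-l}.$$

Splitting $[I,Z]$ according to $x_i$ gives

$$m=y_\theta\alpha+(1-y_\theta)\alpha'\qquad(\theta=A,B).$$

These equations also hold at the boundary. If $(k+1,l)$ is not common, then $y_A=0$ and $\rho_A[I\cup\{i\},Z]=0$. If $(k,l+1)$ is not common, then $y_B=1$ and $\rho_B[I,Z\cup\{i\}]=0$.

Since $y_A\ne y_B$, we obtain $\alpha=\alpha'=m$.

**Conclusion:** The common levels form the rectangle $[0,K_A]\times[0,M-K_B]$, which meets the line $k+l=N$. In case (a), descent shows that all common levels with $k+l\le N$ are matched. Ascent from $(0,0)$ gives $h_A=h_B=m$ on all of them.

In case (b), put $l=N-k$. Ascent applies successively at all levels in $[0,k-1]\times[0,l-1]$. It gives $h_A=h_B=m$ on these levels and on $(k,l-1)$.

For each order $j$ in question, we now have a level $(k',l')$ with $k'+l'=j$ on which $\rho_\theta=m\lambda_\theta$. Take a contrast $\chi$ of order $j$, and rewrite $l'$ of its factors as $(1-x_{a'})-(1-x_a)$. Expanding shows that $\chi$ is a linear combination of indicators of events at level $(k',l')$. Hence $\int\chi\,d\rho_\theta=m\int\chi\,d\lambda_\theta=0$. ∎

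## Appendix B. Proof of the Fisher equilibria

*Proof of Theorem 2.1.* The two error probabilities of $\phi^*$ are equal. Their sum is positive because the scenarios overlap, so both are positive. It follows that $k^*\in\mathbb K_A\cap\mathbb K_B$, and that $k^*-1$ also lies there if $\nu^*=0$.

Uniform sampling with $\phi^*$ wins with the same probability against every sequence. Therefore $\mu$ is optimal exactly when two conditions hold: $\phi^*$ is a best guessing rule against $\mu$ for every $S$, and

$$\int\phi^*(|x\cap S|)\,d(\mu_A-\mu_B)\quad\text{does not depend on }S. \tag{4}$$

**Pure policy, $\nu^*=0$:** Choose the probability of $A$ strictly between the values of $p_k(B)/(p_k(A)+p_k(B))$ at $k^*-1$ and $k^*$, and use uniform sequences. By (1), $\phi^*$ is the only best guess at every possible observation. Condition (4) holds by symmetry.

All these strategies are thus optimal, and they force an optimal Player 1 to follow $\phi^*$. Her winning probability then has mean equal to the value in each scenario. She is optimal exactly when it is constant there. Now apply Lemma A.1 to $\phi^*$ and $1-\phi^*$.

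**Mixed policy, $\nu^*>0$:** The sign conditions in the theorem say exactly that $\phi^*$ is a best rule for each $S$. We claim that (4) follows from

$$\mu_A(S,d)=\mu_B(S,d)\qquad\text{whenever }|d|=k^*, \tag{5}$$

even for signed measures.

If $k^*\in\{0,N\}$, then $\phi^*$ is a constant plus a multiple of the indicator of $k^*$, and the claim is immediate.

Otherwise, (5) says that $\mu_A/P^*$ and $\mu_B/(1-P^*)$ match at $k^*$. By Lemma A.2(b), they have a common mass $m$ and annihilate the contrasts of orders $1,\dots,N-1$. Hence

$$\delta=(\mu_A-\mu_B)-m\big(P^*\lambda_A-(1-P^*)\lambda_B\big)$$

annihilates all polynomials of degree below $N$. The indicator of $x\cap S=d$ equals $\pm\prod_{i\in S}x_i$ plus terms of lower degree, so

$$\delta(S,d)=\pm\delta(S,S). \tag{6}$$

The left side vanishes for $|d|=k^*$, and hence for all $d$. This proves (4). For a probability measure $\mu$ we have $m=1$, and the three conditions of the theorem follow.

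Conversely, the first two conditions give (6) with $m=1$. The third makes $\delta(S,S)$ constant, and its average over $S$ is zero. Thus $\delta(S,d)=0$ for all $S$ and $d$, and $\mu$ inherits the sign conditions from the symmetric equilibrium.

**Perturbing the sample:** Let $\xi:X_N\to\mathbb R$ have sum zero. On $X_{K_A}\cup X_{K_B}$, put $F_\xi(x)=\sum_S\xi(S)\phi^*(|x\cap S|)$. By the claim, any signed measure that annihilates all indicators of $x\cap S=d$ with $|d|=k^*$ also annihilates $F_\xi$. Therefore

$$F_\xi(x)=\sum_{S,\ |d|=k^*}\zeta(S,d)\,\mathbf 1[x\cap S=d],$$

where $\zeta$ can be chosen linear in $\xi$.

Let $\eta$ be the uniform sampling law plus $\xi$. When $|d|=k^*$, guess $A$ with probability $\nu^*-\zeta(S,d)/\eta(S)$. Otherwise follow $\phi^*$. For small $\xi$ this is a valid strategy, because $0<\nu^*<1$. At every sequence it guesses $A$ with the same probability as the symmetric strategy, so it is optimal. ∎

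## Appendix C. Proof of the classification

*Proof of Theorem 3.1.*

**A single bet:** For a nonzero vector $w\ge0$, maximize $\sum_\theta w_\theta u(\beta_\theta)$ over probability vectors $\beta$. A maximizer exists by compactness. It has the same support as $w$, because $u'>0$ and $u'(0+)=\infty$. By strict concavity it is unique, and we denote it by $\beta(w)$.

The product $w_\theta u'(\beta_\theta(w))$ is constant on the support. Hence

$$\beta(w)=\beta(w')\iff w'\text{ is a positive multiple of }w. \tag{7}$$

**The symmetric equilibrium:** Let $b^*$ maximize $\min_\theta R_\theta(b)$, and call the maximum $v'$. Equal shares give $v'\ge u(1/r)$, and overlap gives $v'<0$.

The real vectors lying coordinatewise below some $R(b)$ form a convex set disjoint from $(v',\infty)^r$. A separating hyperplane gives a prior $\pi$ with $\pi\cdot R(b)\le v'$ for all policies with positive entries. By continuity the inequality holds for all policies. Since $U\ge v'$ everywhere, the minimum of $U$ is attained and $v=v'$.

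From $v\le\pi^*\cdot R(b^*)\le U(\pi^*)=v$ we get $R_\theta(b^*)=v$ for active $\theta$. We also get $b^*_k=\beta((\pi^*_\theta p_k(\theta))_\theta)$ on $\mathbb K^*$, in agreement with Section 3.3.

Uniform sampling with $b^*$ earns $R_\theta(b^*)\ge v$ against every sequence of scenario $\theta$. Against the strategy $\mu^*$ given by $\mu^*_\theta=\pi^*_\theta\lambda_\theta$, every action earns at most $U(\pi^*)=v$. So the value is $v$.

No cluster is a singleton. Such a scenario would receive the whole stake whenever it is possible, giving $R_\theta(b^*)=0>v$.

**Necessity for Player 2:** Let $\mu$ be optimal, with prior $\pi$. Uniform sampling can earn $U(\pi)$ against it. So $\pi$ minimizes $U$ and is supported on active scenarios.

Each action $(S,b^*)$ earns at most $v$ against $\mu$, while their average earns at least $v$. Each is therefore a best response. The bets at different observations can be chosen separately, so (7) applies to each observation. It shows that, for $|d|\in\mathbb K^*$, the vector $(\mu_\theta(S,d))_\theta$ is a nonnegative multiple of $(\pi^*_\theta\lambda_\theta(S,d))_\theta$.

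Thus, for overlapping active scenarios $A$ and $B$, the measures $\mu_A/\pi_A^*$ and $\mu_B/\pi_B^*$ match at every common count. By Lemma A.2(a), $\pi_\theta/\pi^*_\theta$ is constant on each cluster. Since no cluster is a singleton, the lemma also shows that every conditional law is an $N$-design.

**Sufficiency for Player 2:** If $\mu$ has the stated form, then $\mu_\theta(S,d)=\pi_\theta\lambda_\theta(S,d)$. All active scenarios that can produce a given count belong to one cluster. So $(\mu_\theta(S,d))_\theta$ is a nonnegative multiple of $(\mu^*_\theta(S,d))_\theta$. Hence $b^*$ is a best betting rule for every $S$, and it earns $\pi\cdot R(b^*)=v$.

**Player 1:** An optimal strategy is a best response to $\mu^*$. By the uniqueness of $\beta(w)$, it almost surely bets $b_k^*$ on $\mathbb K^*$.

Given these bets, its payoff against a sequence $x$ of an active scenario is $\sum_S\eta(S)f_\theta(|x\cap S|)$. This function has mean $v$. It is therefore at least $v$ everywhere exactly when it is constant, and Lemma A.1 gives the balance condition. The only remaining requirement concerns the inactive scenarios.

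**Irreducibility:** Case (I) holds because no cluster is a singleton. In case (II), all scenarios overlap, and an inactive one would have $R_\theta(b^*)=u(0)<u(1/r)\le v$. In case (III), an inactive scenario overlapping an active one would have $R_\theta(b^*)=-\infty$.

**Dimensions:** The uniform distribution is strictly positive and balanced at every order. The directions in which it can move while staying balanced at prescribed orders are the remaining spaces $V_j$ with $j\ge1$. Adding their dimensions gives $D_1$ and $D_2$. Both vanish exactly under the stated criterion. ∎

## Appendix D. Proof of the limiting case

**Notation:** From now on $u=u_\gamma$. Put $s=1/\gamma$, $w_{k,\theta}=\pi_\theta p_k(\theta)$ and $\|w_k\|_s=(\sum_\theta w_{k,\theta}^s)^{1/s}$. The best bets against $\pi$ are

$$b_{k,\theta}=\big(w_{k,\theta}/\|w_k\|_s\big)^s. \tag{8}$$

**Lemma D.1 (Analyticity of the prior).** Fix supports $\mathbb K_\theta$ whose overlap relation is connected, and treat the positive likelihoods $p_k(\theta)$ as variables. Suppose $U$ has a minimizer of full support at $(\gamma,p)$. Then, near this point, the minimizer is unique, has full support, and is real analytic in $(\gamma,p)$.

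*Proof.* For priors of full support, $U$ is jointly analytic in $(\gamma,p,\pi)$. This includes $\gamma=1$, because $u_\gamma(z)=\int_1^zy^{-\gamma}\,dy$.

Differentiate along a direction $\xi$ with $\sum_\theta\xi_\theta=0$, and put $y_\theta=\xi_\theta/\pi_\theta$. On the support, (8) gives

$$w_{k,\theta}b_{k,\theta}^{-\gamma}=\|w_k\|_s,\qquad \dot b_{k,\theta}=s\,b_{k,\theta}\Big(y_\theta-\sum_{\theta'}b_{k,\theta'}y_{\theta'}\Big).$$

Since $\sum_\theta\dot b_{k,\theta}=0$, it follows that

$$\dot U=\sum_{k,\theta}\xi_\theta p_k(\theta)u_\gamma(b_{k,\theta}),\qquad\ddot U=s\sum_k\|w_k\|_s\operatorname{Var}_{b_k}(y).$$

By connectedness, $\ddot U=0$ only if $y$ is constant, which forces $\xi=0$. So the Hessian is positive definite. Convexity and the analytic implicit function theorem finish the proof. ∎

*Proof of Theorem 4.1.* Let $\Omega=\{q:0<q_1<\dots<q_r<1\}$. For $q\in\Omega$, use the binomial likelihoods $p_k(\theta)=\binom Nkq_\theta^k(1-q_\theta)^{N-k}$.

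The separation argument in Appendix C, and the argument for case (II), apply to any positive likelihoods. So the minimizing prior has full support, and $R_\theta(b^*)=v\ge u(1/r)$ for all $\theta$. By Lemma D.1, the functions

$$\Gamma_j(q)=\sum_i\binom{N-j}{i}q_r^i(1-q_r)^{N-j-i}\Delta^jf_r(i),\qquad1\le j\le N,$$

are analytic on $\Omega$.

**Nonvanishing:** Fix $q_r$ so small that $(1-q_r)^Nu(0)<u(1/r)$, and let $q_1,\dots,q_{r-1}\to0$.

If $\pi_r^*\to0$ along a subsequence, then $b^*_{0,r}\to0$ along it. The bound $v\le(1-q_r)^Nu(b^*_{0,r})$ then contradicts $v\ge u(1/r)$. Hence $\pi^*_r$ stays away from zero, and (8) gives $f_r(k)\to0$ for $k\ge1$. Thus

$$v=(1-q_r)^Nf_r(0)+o(1).$$

Some scenario has $b^*_{0,\theta}\le1/2$, so $v\le(1-q_r)^Nu(1/2)$. Therefore $f_r(0)\le u(1/2)+o(1)$, and

$$\Gamma_j(q)=(-1)^j(1-q_r)^{N-j}f_r(0)+o(1)$$

stays away from zero. Since $\Omega$ is connected and the $\Gamma_j$ are analytic, the set $\Omega'$ on which they are all nonzero is open and has full measure in $\Omega$.

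**Returning to finite games:** Suppose $M\to\infty$ and $K_\theta/M\to q_\theta$, with $q\in\Omega$. Then (II) eventually holds, and the hypergeometric laws converge to the binomial ones. Lemma D.1 gives

$$c_{r,j}(f_r)\Big/\binom{M-2j}{K_r-j}\longrightarrow\Gamma_j(q).$$

So for any compact subset of $\Omega'$ and all large $M$, every game with $(K_\theta/M)_\theta$ in that subset has $J=\{1,\dots,N\}$ and $t>N$. Such a game has $D_1=0$ and $D_2>0$.

Finite unions of closed boxes in $\Omega'$ exhaust the volume of $\Omega$. Counting lattice points in them proves the theorem. ∎

## Appendix E. Uniqueness through relative risk aversion

*Proof of Theorem 5.1.* We always have $J\subseteq\{1,\dots,\min(\bar N,t)\}$. With Theorem 3.1, this gives the necessary condition for every $\gamma$.

It remains to prove that, for each $1\le j\le\min(\bar N,\bar K_1)$, the coefficient $c_{1,j}(f_1)$ vanishes for only finitely many $\gamma$. In case (II) this covers all orders $j\le N$. In case (I), exchanging zeros and ones gives the same conclusion for the second scenario, since by (3) the exchange alters the coefficients only in sign.

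Fix such a $j$, and abbreviate $p_k=p_k(1)$.

### E.1 A difference equation

Define $Q$ and $G$ on $\mathbb K_1$ by

$$c_{1,j}(f)=\sum_kp_kQ(k)f(k)\quad\text{for all }f,\qquad G(k)=\sum_{i\le k}p_iQ(i).$$

Neither depends on $\gamma$. Taking $f(k)=k^j$ in (2) shows that $Q\not\equiv0$.

For $k,k+1\in\mathbb K_1$, we need the following form of the classical Hahn difference equation:

$$j(M+1-j)\,G(k)=p_k(K_1-k)(N-k)\,\big(Q(k)-Q(k+1)\big). \tag{9}$$

To check it, take a contrast $\chi$ of order $j$ and a sample $S$ with $\chi(S)=1$. Put $F(x)=\mathbf 1[|x\cap S|\le k]$. Then $LF$ equals $-(K_1-k)(N-k)$ at count $k$, equals $(k+1)(M-K_1-N+k+1)$ at count $k+1$, and vanishes elsewhere. Substituting (3) and (1) in $\langle LF,\chi\rangle=-j(M+1-j)\langle F,\chi\rangle$ gives (9).

If $G(k)=Q(k)=0$ at some point, then (9) and $G(k)-G(k-1)=p_kQ(k)$ propagate both zeros to the neighbouring points. This would force $Q\equiv0$. Hence

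$$G\text{ and }Q\text{ have no common zero on }\mathbb K_1. \tag{10}$$

### E.2 Estimates for small risk aversion

Let $\gamma\le1/2$, and replace $u_\gamma(z)$ by $z^{1-\gamma}$. This positive affine change affects neither the equilibria nor the vanishing of $c_{1,j}(f_1)$. By (8), the value becomes

$$v_\gamma=\min_\pi\sum_k\|w_k\|_s .$$

Put $v_0=\min_\pi\sum_k\|w_k\|_\infty$. Then $v_0\le v_\gamma\le r^\gamma v_0$. Also $1/r\le v_0<1$, where the strict inequality comes from overlap.

From now on, $w_k$ is evaluated at $\pi^*$. For $k\in\mathbb K_1$, put $z_k=b^*_{k,1}>0$. Scenario 1 is active and overlaps another active scenario, so

$$\sum_{k\in\mathbb K_1}p_kz_k^{1-\gamma}=v_\gamma,\qquad\varepsilon:=\sum_{k\in\mathbb K_1}\min(z_k,1-z_k)>0.$$

**The prior stays positive:** In case (I), $1-\pi_1^*\le v_\gamma\to v_0<1$ as $\gamma\to0$. In case (II), let $p_{\min}>0$ be the smallest likelihood. Then

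$$z_k^{1-\gamma}\le z_k^\gamma\le r\pi_1^*/p_{\min},$$

so $\pi_1^*\ge p_{\min}/r^2$.

In both cases there is $\omega>0$ such that $\omega\le w_{k,1}\le\|w_k\|_s\le1$ on $\mathbb K_1$ for all small $\gamma$. Thus $z_k^\gamma\ge\omega$, and

$$z_k\le z_k^{1-\gamma}\le z_k/\omega. \tag{11}$$

**The excess value:** We have $1-y^\gamma\ge\gamma(1-y)$ on $[0,1]$, and $\max_\theta b^*_{k,\theta}\le\max(z_k,1-z_k)$. Using $\pi^*$ as a trial prior in the definition of $v_0$, we obtain

$$v_\gamma-v_0\ \ge\ \sum_{k\in\mathbb K_1}\|w_k\|_s\Big(1-\big(\max_\theta b^*_{k,\theta}\big)^\gamma\Big)\ \ge\ \omega\gamma\varepsilon. \tag{12}$$

**Separation of the odds:** Put

$$o_k=\frac{1-z_k}{z_k}=\sum_{\theta>1}\left(\frac{\pi^*_\theta p_k(\theta)}{\pi^*_1p_k}\right)^s.$$

By (1), each ratio $p_k(\theta)/p_k$ is strictly increasing on $\mathbb K_1$ once it becomes positive. So there is $\kappa\in(0,1)$, independent of $\gamma$, such that

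$$o_k\le\kappa^so_{k+1}\qquad(k,k+1\in\mathbb K_1). \tag{13}$$

### E.3 Taking the limit

Suppose that $c_{1,j}(f_1)=0$ along a sequence $\gamma\to0$. Pass to a subsequence on which $z_k\to\phi_k$ for every $k\in\mathbb K_1$. Then also $z_k^{1-\gamma}\to\phi_k$, and

$$\sum_kp_k\phi_k=v_0\in(0,1),\qquad\sum_kp_kQ(k)\phi_k=0. \tag{14}$$

Let $n$ be the first count with $\phi_n<1$. Put $T=\{n\}$ if $\phi_n>0$, and $T=\{n-1,n\}$ if $\phi_n=0$.

**Counts outside $T$:** Since $z_n$ stays away from one, $1/o_n=O(\varepsilon)$. For $k>n$, (11) and (13) give

$$z_k^{1-\gamma}\le\frac1{\omega o_k}\le\frac{\kappa^s}{\omega o_n}=O(\kappa^s\varepsilon).$$

In particular, $\phi_k=0$ for $k>n$. As $v_0>0$, it follows that $T\subseteq\mathbb K_1$.

Let $n'=\min T$. Since $z_{n'}$ stays away from zero, $o_{n'}=O(\varepsilon)$. For $k<n'$,

$$0\le1-z_k^{1-\gamma}\le o_k\le\kappa^so_{n'}=O(\kappa^s\varepsilon).$$

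Together these estimates say that

$$z_k^{1-\gamma}-\phi_k=O(\kappa^s\varepsilon)\qquad(k\notin T). \tag{15}$$

**Counts in $T$:** The second equation in (14) now reads

$$G(n)=(1-\phi_n)\,p_nQ(n).$$

By (10), $Q(n)\ne0$. If $\phi_n=0$, the same equation gives $G(n-1)=0$, and then (9) gives $Q(n-1)=Q(n)$. So $Q$ is a nonzero constant on $T$.

**The contradiction:** By (14) and (15),

$$\begin{aligned}0&=\sum_kp_kQ(k)\big(z_k^{1-\gamma}-\phi_k\big)\\&=Q(n)(v_\gamma-v_0)+\sum_{k\notin T}p_k\big(Q(k)-Q(n)\big)\big(z_k^{1-\gamma}-\phi_k\big)\\&=Q(n)(v_\gamma-v_0)+O(\kappa^{1/\gamma}\varepsilon).\end{aligned}$$

With (12) and $\varepsilon>0$, this gives $\gamma=O(\kappa^{1/\gamma})$, which is false as $\gamma\to0$. Hence $c_{1,j}(f_1)\ne0$ for all sufficiently small $\gamma>0$.

### E.4 Finiteness of the exceptional set

Return to the normalization $u_\gamma$. The game is irreducible for every $\gamma>0$. By Lemma D.1, the function $\gamma\mapsto c_{1,j}(f_1)$ is analytic on $(0,\infty)$. It is not identically zero, so its zero set contains no interval.

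The prior $\pi^*$ is the unique minimizer of $U$ among priors of full support. By (8), the zero set is therefore first-order definable in the real field with exponentiation. Wilkie's theorem [9] states that every such subset of $\mathbb R$ is a finite union of points and intervals. So the zero set is finite.

Take $E$ to be the union of these zero sets over the finitely many orders and scenarios considered. The remaining assertions follow from Theorem 3.1. ∎
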